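# Corruption Costs as Much as Erasure: Fundamental Limits of TD Learning from a Contaminated Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy evaluation with linear function approximation when an adversary can replace each record of a Markov trajectory, both state and reward, with probability $\epsilon$. Existing error floors for robust temporal difference (TD) learning are inherited from independent data. We determine how the floor depends on the dynamics. Let $\mathsf M(q)$ be the least mean-square error with which one term of the TD statistics can be reconstructed after records are *erased* at random with probability $q$. For every finite Markov reward process, the squared error floor, over processes with a comparable curve $\mathsf M$, lies between $\mathsf M(\epsilon/16)$ and $\mathsf M(16\epsilon)$, up to universal constants and the conditioning of the TD equations. The known floor of order $\epsilon$ is the first term of a power series. If gaps of fewer than $d$ records can be filled in exactly, the series starts at $\epsilon^d$, whereas independent transitions from the same process can force a floor of order $\epsilon^2$. Our estimator needs neither the dynamics nor any clean data. It tolerates heavy-tailed rewards and an omniscient adversary, and approaches the floor at rate $\tilde O(1/T)$.

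## 1 Introduction

Maity and Mitra (2025) analyzed TD learning when each reward is contaminated with probability $\epsilon$, in the sense of Huber (1964). From $T$ samples of a chain with mixing time $\tau_{mix}$, they obtain mean-square error $\tilde O(\tau_{mix}/T)+O(\epsilon)$. They also prove a lower bound of order $\rho^2\epsilon/(1-\gamma)^2$, where $\rho^2$ is the reward variance and $\gamma$ the discount factor. Their hard instance has one state, so it says nothing about dynamics. They leave open both other attack models and lower bounds that reflect Markov sampling.

**Motivation.** These two problems belong together. An attacker who controls a sensor or a log can usually forge states as well as rewards. But a forged state must fit between the genuine states around it. Temporal dependence therefore gives the learner a way to check its data, and reducing to independent samples throws this away. We ask:

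*Which property of a Markov chain determines the damage caused by contamination, and can a learner exploit it without knowing the chain?*

**Our Contributions.** The property is how well the trajectory can be reconstructed from random erasures.

- **The Cost of Independent Transitions.** There are chains whose squared floor is $\Omega(\epsilon^2)$ with independent transitions, but $O(\epsilon^d)$ with one trajectory, for any prescribed $d$ (Theorems 1 and 4).

- **From Erasures to Adversarial Errors.** Any rule that fills in erasures at a rate $q>4\epsilon(1-\epsilon)$ can be turned into a decoder for contamination at rate $\epsilon$. This threshold is sharp (Theorem 2).

- **Decoding Without a Model.** A decoder can be selected from the contaminated data alone. Its error is within a constant factor of the best worst-case risk in its class (Theorem 3). This holds for every clean sequence.

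- **Main Convergence Result.** The resulting TD estimator has squared error $O(\mathsf M(16\epsilon))+\tilde O(1/T)$ (Theorem 4).

- **A Lower Bound at Every Process.** Every Markov reward process can be confused with another whose erasure curve is at most twice as large, forcing squared error $\Omega(\mathsf M(\epsilon/16))$ (Theorem 5).

**Related Work.** Maity and Mitra (2026a) treat Q-learning under history-dependent reward attacks. Maity and Mitra (2026b) also let the next state be corrupted. They work with independent samples and obtain a bias linear in the state-corruption probability. Chen et al. (2022) study filtering for a *known* linear Gaussian system, with an omniscient adversary acting at random times, as here.

Viewing known dynamics as an error-correcting code is standard in secure estimation (Fawzi et al., 2014). The quantity $4\epsilon(1-\epsilon)$ comes from the Bhattacharyya bound for trellis codes (Viterbi, 1971). Our selection rule combines the margin argument for bounded label noise (Massart and Nédélec, 2006) with a stability penalty like that of Zhang et al. (2019). To our knowledge, the characterization by erasures and its attainment without a model are new. Appendix A discusses further connections.

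## 2 Model and Problem Formulation

**The Policy Evaluation Problem.** A fixed policy induces a Markov reward process (MRP) on a finite set $\mathcal S$. Given $s_t$, the reward $r_t$ is drawn independently of everything else. We call $X_t=(s_t,r_t)$ a *record* and write $\mathcal X$ for the record space. Norms are Euclidean or spectral, and $C$ denotes universal constants.

The features $\phi(s)\in\mathbb R^K$ satisfy $\|\phi(s)\|\le1$. The matrix $\Sigma=\mathbb E[\phi(s_t)\phi(s_t)^\top]$ has least eigenvalue $\omega>0$. The target is the TD fixed point $\theta^*=-\bar A^{-1}\bar b$, where
$$\bar A=\mathbb E\big[\phi(s_t)(\gamma\phi(s_{t+1})-\phi(s_t))^\top\big],\qquad \bar b=\mathbb E[\phi(s_t)r_t].$$
It is standard that $\|\bar A^{-1}\|\le 1/(\omega(1-\gamma))$ (Bhandari et al., 2018).

**Assumption 1.** The chain is stationary, and is irreducible and aperiodic on its support. Its total-variation mixing time to distance $1/4$ is at most $\tau_{mix}$. Also, $\mathbb E r_t^2\le\sigma^2$ and $\|\theta^*\|\le\sigma$.

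The learner knows $\epsilon$, $\sigma$ and $\tau_{mix}$. It need not know the support.

**The Corruption Model.** Each time $t\in\{1,\dots,T\}$ belongs to the attacked set $Z$ with probability $\epsilon\in(0,1/2)$, independently of other times and of the clean trajectory. The learner sees $\tilde X_t$, which equals $X_t$ for $t\notin Z$ and is chosen by the adversary for $t\in Z$. Attacks change the reports and leave the actual trajectory unchanged.

Our upper bounds allow an *omniscient* adversary, who sees the whole trajectory and all of $Z$. Our main lower bound needs only a *causal* adversary, who sees the present and the past.

**The Erasure Curve.** Fix a signal $f$ mapping records to vectors. For TD learning we use
$$f(s,r)=\big(\phi(s)r,\ \sigma\phi(s)\big)\in\mathbb R^{2K}.\tag{1}$$
An *interpolator* is a family $h=(h_{ij})_{i,j\ge1}$, where $h_{ij}(X_{-i},X_j)$ predicts $f(X_0)$. For the two-sided stationary chain and $q\in(0,1)$, set
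$$\mathsf M(q;h)=\sum_{i,j\ge1}(1-q)^2q^{i+j-1}\,\mathbb E\|f(X_0)-h_{ij}(X_{-i},X_j)\|^2,\qquad \mathsf M(q)=\inf_h\mathsf M(q;h).$$

Suppose each record is erased independently with probability $q$. If $X_0$ is erased, the Markov property implies that only the nearest survivor on each side is informative. Thus $\mathsf M(q)$ is the minimum mean-square error of estimating $f(X_0)$ from all surviving records.

Let $v_\ell$ be this minimum error averaged over the positions of a gap of length $\ell$. Then
$$\mathsf M(q)=(1-q)^2\sum_{\ell\ge1}\ell\,v_\ell\,q^\ell.\tag{2}$$

We address two questions.

- **Q1.** Can the error floor be bounded in terms of $\mathsf M$ when the chain is unknown?
- **Q2.** Is that bound unavoidable?

**Technical Challenges.** Erasures are visible and attacks are not, so the records used to check a suspect record may themselves be forged. Heavy tails make some genuine records look suspicious. Finally, the rule used for checking must be learned from data that the adversary has edited.

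## 3 Motivation: The Cost of Independent Transitions

The *loop chain* $\mathcal C(d,\eta)$ has a hub and two directed loops, each with $d$ further states. From the hub it stays put with probability $1/2$ and enters loop $\pm$ with probability $(1\pm\eta)/4$. It then traverses that loop and returns. The reward is $\pm1$ on loop $\pm$ and $0$ at the hub, and $\phi\equiv1$.

**Theorem 1 (Independent Transitions).** *Suppose the data are independent stationary pairs $(X_t,X_{t+1})$, with each record attacked with probability $\epsilon$. For every $d$, every sample size and every estimator, there is an attack on one of the chains $\mathcal C(d,\pm\epsilon/2)$ under which*
$$\mathbb E\|\hat\theta-\theta^*\|^2\ge\frac{\epsilon^2}{36(1-\gamma)^2}.$$

**Discussion.** A gap of fewer than $d$ records cannot hide a whole loop, so its endpoints determine it. Hence $\mathsf M(q)\le dq^d$, and Theorem 4 gives a floor of order $d(16\epsilon)^d/(1-\gamma)^2$ from one trajectory. To obtain this gain, the learner must use consecutive records together.

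## 4 Robust Markovian Decoding

**The Setting.** In this section $\|f\|\le B$ and an interpolator $h$ is given. A *window* is a sequence of records $u=(u_j)_{j\in\mathcal W}$, where $\mathcal W=\{-w,\dots,w\}$ and $w\ge1$. A *decoder* maps windows into the ball of radius $B$, aiming to recover the clean signal at position $0$.

**Description of the Decoder.** Fix $q\in(0,1)$, a scale $\lambda\ge2Bq^{w/2}$, and weights $\alpha\ge\beta>0$ with $\alpha\beta=1/q$. Let $\mathcal J$ consist of the empty set and all intervals of $\mathcal W$ containing $0$. For $D\subseteq\mathcal W$, define
$$W(D)=\sum_{J\in\mathcal J}\alpha^{|J\cap D|}\beta^{|J\setminus D|}.$$

An *explanation* of $u$ is a pair $(a,D)$ with $\|a\|\le B$, where $a=f(u_0)$ is required if $0\notin D$. It asserts that the clean signal is $a$ and that only records in $D$ were forged. Its residual and cost are
$$\varrho^2=\sum_{\substack{1\le i,j\le w\\ -i,\,j\notin D}}q^{i+j-1}\|a-h_{ij}(u_{-i},u_j)\|^2,\qquad \operatorname{cost}(a,D)=W(D)\Big(\lambda+\frac{\varrho^2}{\lambda}\Big).$$
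The decoder $g_{h,\lambda}$ returns the value $a$ of a cheapest explanation.

**Lemma 1 (Cheap Explanations Agree).** *Any two explanations of one window satisfy*
$$\|a-a'\|\le\tfrac12\operatorname{cost}(a,D)+\tfrac12\operatorname{cost}(a',D').$$
*Consequently, if $u'$ agrees with $u$ outside $D$, then*
$$\|g_{h,\lambda}(u')-f(u_0)\|\le W(D)\Big(\lambda+\frac{e(u)}\lambda\Big),\tag{3}$$
*where $e(u)=\sum_{1\le i,j\le w}q^{i+j-1}\|f(u_0)-h_{ij}(u_{-i},u_j)\|^2$.*

**Theorem 2 (From Erasures to Errors).** *Suppose $\vartheta=\sqrt{4\epsilon(1-\epsilon)/q}<1$. Choose*
$$\alpha=\sqrt{\frac{1-\epsilon}{\epsilon q}},\qquad\beta=\frac1{\alpha q},\qquad\lambda=\frac{\sqrt{\mathsf M(q;h)}}{1-q}+2Bq^{w/2}.$$
*Under every attack, the observed window $\tilde u$ centered at $0$ satisfies*
$$\mathbb E\|g_{h,\lambda}(\tilde u)-f(X_0)\|\le\frac{2\lambda}{(1-\vartheta)^2}.$$
*Conversely, if $q<4\epsilon(1-\epsilon)$, no bound of the form $C_{\epsilon,q}\sqrt{\mathsf M(q)}$ holds for all chains. This remains so for decoders that know the chain and see all the data.*

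**Discussion.** In (3), one factor depends only on the attack times and the other only on the clean records. The forged values do not appear. The two factors are independent, so second moments suffice even against an omniscient adversary.

## 5 Robust TD Learning Algorithm

**Selecting a Decoder.** Fit to the observations cannot identify a good decoder, because copying every record gives a perfect fit. We also require stability under a second, simulated round of attacks.

Call $F\subseteq\mathcal W$ *sparse* if $|F\cap J|\le4\epsilon|J|$ for every $J\in\mathcal J$. Let $\mathcal N(u,U)$ be the set of windows that agree with $u$ outside $U\cup F$ for some sparse $F$. Write $U\sim p$ when $U$ contains each position independently with probability $p$. Define
$$\operatorname{sens}_g(u)=\mathbb E_{U\sim\epsilon}\sup_{u',u''\in\mathcal N(u,U)}\|g(u')-g(u'')\|,$$
$$\operatorname{risk}_g(u)=\mathbb E_{U\sim2\epsilon}\sup_{u'\in\mathcal N(u,U)}\|g(u')-f(u_0)\|.$$
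The learner evaluates sensitivity on observed windows. Risk, evaluated on clean windows, is our benchmark. If $4\epsilon(w+1)<1$, only the empty set is sparse, and risk is exactly the worst-case error of $g$ at contamination rate $2\epsilon$.

Let $u_t$ and $\tilde u_t$ be the clean and observed windows centered at $t$. Given a class $\mathcal D$ of decoders, we select $\hat g$ to minimize
$$\operatorname{Obj}(g)=\sum_{w<t\le T-w}\Big(\|f(\tilde X_t)-g(\tilde u_t)\|+12\operatorname{sens}_g(\tilde u_t)\Big).\tag{4}$$
The repaired signal is $\hat f_t=\hat g(\tilde u_t)$ for $w<t\le T-w$, and $\hat f_t=0$ otherwise.

**Building the Class.** For TD learning, take
$$w=\lceil\log_2T\rceil,\qquad q=16\epsilon,\qquad\alpha=1/(6\epsilon),\qquad\beta=3/8.$$
The *decoders of $h$* are the $g_{h,\lambda}$ with $\lambda\in\{2^jB/T:1\le j\le w+1\}$, after the values of $h$ are projected onto the ball of radius $B$. The class $\mathcal D$ may contain the decoders of many interpolators, and any other decoders.

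> **Algorithm 1: Decode-TD**
>
> **Input:** the observations, and a class $\mathcal D$ of $N$ decoders with range radius $B$ as in line 1.
>
> 1. Set $L=\tau_{mix}+\log T\log(NT)$ and $B=\sigma\sqrt{T/L}$.
> 2. Project the signal (1) onto the ball of radius $B$. Minimize (4) for this signal to obtain $\hat f_t$.
> 3. Write $\hat f_t=(\hat b_t,\sigma\psi_t)$, and let $\hat\phi_t$ be the projection of $\psi_t$ onto the unit ball.
> 4. Set $\hat A=\frac1{T-1}\sum_{t<T}\hat\phi_t(\gamma\hat\phi_{t+1}-\hat\phi_t)^\top$ and $\hat b=\frac1T\sum_t\hat b_t$.
> 5. Return $\hat\theta\in\arg\min_{\|\theta\|\le\sigma}\|\hat A\theta+\hat b\|$.

The last two lines are a constrained form of least-squares TD (Bradtke and Barto, 1996).

## 6 Main Results

Our first guarantee makes no probabilistic assumption on the clean data.

**Theorem 3 (Decoding Without a Model).** *Let $\epsilon\le1/8$ and $\|f\|\le B$. Suppose $\mathcal D$ contains a $B/T$-net of size $N$ in the supremum norm. For every clean sequence and every attack, with probability at least $1-\delta$,*
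$$\frac1T\sum_{t=1}^T\|\hat f_t-f(X_t)\|\le\inf_{g\in\mathcal D}\frac{100}T\sum_{w<t\le T-w}\operatorname{risk}_g(u_t)+\frac{CBw\log(2Nw/\delta)}T.$$

Write $\mathcal R(g)=\mathbb E\operatorname{risk}_g(u_0)$ for the stationary risk.

**Theorem 4 (Performance of Decode-TD).** *Under Assumption 1, for $\epsilon\le1/64$, $T\ge2$ and every attack,*
$$\mathbb E\|\hat\theta-\theta^*\|^2\le C\|\bar A^{-1}\|^2\Big(\min_{g\in\mathcal D}\mathcal R(g)^2+\frac{\sigma^2L}T\Big).\tag{5}$$
*If $\mathcal D$ contains the decoders of $h$, the minimum may be replaced by $\mathsf M(16\epsilon;h)$. Moreover, there is a class that does not depend on the unknown process, with $\log N=O(K|\mathcal S|^2\log^3T)$, for which*
$$\mathbb E\|\hat\theta-\theta^*\|^2\le C\|\bar A^{-1}\|^2\Big(\mathsf M(16\epsilon)+\frac{\sigma^2L}T\Big).\tag{6}$$

For large state spaces one uses a smaller class of interpolators. The bound (5) has no dependence on $|\mathcal S|$ and does not require the class to contain the optimal interpolator.

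**Lower Bound Analysis.** The converse holds at every MRP.

**Theorem 5 (Lower Bound).** *Fix an MRP satisfying Assumption 1, with erasure curve $\mathsf M\not\equiv0$, and any $\epsilon\in(0,1/2)$. There is a second MRP on $\mathcal S\times\{0,\dots,\ell\}$, with $\ell\le\log(2\sigma^2/\mathsf M(\epsilon/16))$, that has the following properties. Here $s$ is identified with $(s,0)$.*

1. *It has the same $\bar A$ and $\Sigma$. It satisfies Assumption 1 with $2\sigma$ and mixing time $O(\tau_{mix}+\ell)$.*
2. *Its erasure curve for the signal (1) is at most $2\mathsf M(q)$ for every $q$.*
3. *There are causal attacks under which the two MRPs produce the same law of observations, for every $T$. On one of them, any estimator has*
$$\mathbb E\|\hat\theta-\theta^*\|^2\ge\frac1{512}\min\Big\{\sigma^2,\ \|\bar A^{-1}\Sigma\|^2\,\mathsf M(\epsilon/16)\Big\}.\tag{7}$$

**Discussion.** Bounds (6) and (7) answer Q1 and Q2. Their matrix factors differ by at most $\omega^{-2}$, and coincide for mean estimation, where $\phi\equiv1$. If the features span the constant function, then $\|\bar A^{-1}\Sigma\|\ge1/(1-\gamma)$.

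The erasure curve plays the role that variance plays for independent data.

- **The exponent.** Let $d$ be the first index with $v_d>0$. By (2), both bounds are of order $\epsilon^d$ as $\epsilon\to0$. The root-mean-square floor is therefore of order $\epsilon^{d/2}$.

- **Fresh reward noise.** We have $\mathsf M(q)=q\,\mathbb E[\|\phi(s)\|^2\operatorname{Var}(r\mid s)]+\mathsf M_0(q)$, where $\mathsf M_0$ is the curve for the mean rewards. The first term is the $\rho^2\epsilon$ floor of Maity and Mitra (2025).

- **Slowly varying signals.** Predicting by the left survivor gives $\mathsf M(q)\le Cq\,\mathbb E\|f(X_1)-f(X_0)\|^2$ for $q\le1/4$. The floor is then controlled by the size of one step, however large the range of the signal.

- **Physical systems.** Theorems 2 and 3 need neither finite states nor mixing. Consider a stable, controllable $n$-dimensional linear system driven by scalar noise. Two states at most $n$ steps apart determine all inputs between them. Hence $d\ge n$ for every bounded function of the state.

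Like the classical variance lower bound, (7) uses an alternative with rare large rewards. Further prior information can lower the floor, and (5) can exploit it. For example, suppose mean rewards are bounded by $\bar r$ and conditional variances by $\rho^2$. The decoder that only clips the current reward at $\bar r+\rho/\sqrt\epsilon$ has risk $O(\rho\sqrt\epsilon+(\bar r+\sigma)\epsilon)$, and it can be added to $\mathcal D$.

The constant $16$ is not optimized. However, the sharp rate in Theorem 2 is unattainable in general when the chain is unknown.

**Proposition 1 (The Price of an Unknown Chain).** *Let $\epsilon=1/3$. For every $k$ there are two stationary periodic chains and a signal $f\in\{0,1\}$ such that both erasure curves are at most $q^{k+1}$, the means of $f$ differ by $1/(3k+3)$, and omniscient attacks make the observations identically distributed.*

At $\epsilon=1/3$, an informed learner can therefore use any $q>8/9$, while no $q<1$ works for an uninformed one.

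Decode-TD is a batch method, and minimizing (4) need not be efficient. There is a tractable case. For a finite record alphabet, let $\mathcal D$ contain all decoders. Then (4) is a convex program of size $K|\mathcal X|^{O(w)}$, which is polynomial for fixed $w$. For $\epsilon\le1/64$, Theorem 3 and Lemma 5 show that its limiting repair error is $O(\sqrt{\mathsf M(16\epsilon)}+B(16\epsilon)^{w/2})$.

**Proof Sketch for Theorems 3 and 4.** With probability at least $1/2$, the attacks near a given time are sparse. Sensitivity on the observed data therefore certifies stability on the clean data. A stable decoder is nearly a function of the clean trajectory, so its errors are nearly independent of $Z$. Most of those errors occur at unattacked times, where the fit term detects them. Appendix E gives the details.

**Proof Sketch for Theorem 5.** We add bursts of $\ell$ marked states, starting at rate $(\epsilon/8)^\ell$, during which rewards are shifted. No shorter gap can hide a burst, which controls the erasure curve. One adversary forges bursts, often leaving them incomplete. The other adds incomplete bursts to the genuine ones. Appendix F makes the two laws exactly equal.

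## 7 Conclusion and Future Work

For Markov data, the error floor under Huber contamination is governed by the reconstruction error under erasures at a comparable rate. A learner can attain this floor without a model. Random attack times are essential: an adversary who chooses the times can overwrite whole loops in Section 3.

Open problems include the best erasure rate for an unknown chain, the remaining factor $\omega^{-2}$, and efficient online selection of decoders in large state spaces.

## References

Alqallaf, F., Van Aelst, S., Yohai, V. and Zamar, R. (2009). Propagation of outliers in multivariate data. *Ann. Statist.*

Batson, J. and Royer, L. (2019). Noise2Self: Blind denoising by self-supervision. *ICML.*

Bhandari, J., Russo, D. and Singal, R. (2018). A finite time analysis of temporal difference learning with linear function approximation. *COLT.*

Bradtke, S. and Barto, A. (1996). Linear least-squares algorithms for temporal difference learning. *Machine Learning.*

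Chen, S., Koehler, F., Moitra, A. and Yau, M. (2022). Kalman filtering with adversarial corruptions. *STOC.*

Fawzi, H., Tabuada, P. and Diggavi, S. (2014). Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Trans. Automat. Control.*

Hązła, J., Samorodnitsky, A. and Sberlo, O. (2021). On codes decoding a constant fraction of errors on the BSC. *STOC.*

Huber, P. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.*

Ibragimov, I. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.*

Liu, Z., Park, J., Rekatsinas, T. and Tzamos, C. (2021). On robust mean estimation under coordinate-level corruption. *ICML.*

Maity, S. and Mitra, A. (2025). Adversarially-robust TD learning with Markovian data: Finite-time rates and fundamental limits. *AISTATS*; arXiv:2502.04662.

Maity, S. and Mitra, A. (2026a). Corruption-tolerant asynchronous Q-learning with near-optimal rates. *ICML*; arXiv:2509.08933.

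Maity, S. and Mitra, A. (2026b). Robust asynchronous Q-learning under reward and state corruption via batching. arXiv:2607.20822.

Martin, R. D. and Yohai, V. (1986). Influence functionals for time series. *Ann. Statist.*

Massart, P. and Nédélec, É. (2006). Risk bounds for statistical learning. *Ann. Statist.*

Ryabko, B. (2026). Error correction methods based on two-faced processes. arXiv:2601.06447.

Verdú, S. and Weissman, T. (2008). The information lost in erasures. *IEEE Trans. Inform. Theory.*

Viterbi, A. (1971). Convolutional codes and their performance in communication systems. *IEEE Trans. Commun. Technol.*

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S. and Weinberger, M. (2005). Universal discrete denoising: Known channel. *IEEE Trans. Inform. Theory.*

Zhang, H., Yu, Y., Jiao, J., Xing, E., El Ghaoui, L. and Jordan, M. (2019). Theoretically principled trade-off between robustness and accuracy. *ICML.*

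## A Additional Literature Review

1. **Robust Statistics.** Our model is an adversarial version of replacement outliers in time series (Martin and Yohai, 1986) and of cellwise contamination (Alqallaf et al., 2009). Liu et al. (2021) use linear structure to repair coordinates of independent samples before estimating a mean.

2. **Coding.** Verdú and Weissman (2008) study the information that a stationary source loses under erasures. Hązła et al. (2021) transfer erasure guarantees to random bit flips for linear codes. Ryabko (2026) designs Markov sources whose redundancy corrects channel errors.

3. **Denoising.** Weissman et al. (2005) denoise an unknown sequence sent through a known memoryless channel. Batson and Royer (2019) select denoisers without clean data when the noise is conditionally independent and unbiased. Our adversary obeys none of these restrictions.

## B Useful Results

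At most $\ell$ intervals of length $\ell$ contain $0$. Hence, for $0\le\vartheta<1$,
$$\sum_{J\in\mathcal J}\vartheta^{|J|}\le1+\sum_{\ell\ge1}\ell\vartheta^\ell\le(1-\vartheta)^{-2}.\tag{8}$$

**Lemma 2.** *Suppose $Y_t\in[0,2B]$ depends only on $Z\cap[t-w,t+w]$. With $\zeta=4B(2w+1)\log((2w+1)/\delta)$, each of the following holds with probability at least $1-\delta$:*
$$\sum Y_t\le2\sum\mathbb EY_t+\zeta,\qquad\sum\mathbb EY_t\le2\sum Y_t+\zeta.$$

*Proof.* For $Y\in[0,1]$, convexity gives $\mathbb Ee^Y\le e^{2\mathbb EY}$ and $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. The variables in each residue class modulo $2w+1$ are independent. Apply Markov's inequality to each class, with failure probability $\delta/(2w+1)$, and add. ∎

**Lemma 3.** *A set $U\sim\epsilon$ is sparse with probability at least $1/2$.*

*Proof.* If $U$ has density above $4\epsilon$ on $[-i,j]$, it does so on $[-i,-1]$ or on $[0,j]$. On each side, the running averages form a nonnegative reverse martingale with mean $\epsilon$. By Doob's inequality, their maximum exceeds $4\epsilon$ with probability at most $1/4$. ∎

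**Lemma 4.** *Under Assumption 1, let $Y_t$ be a fixed vector function of $X_{t-k},\dots,X_{t+k}$. Then*
$$\mathbb E\Big\|\sum_{t=1}^n(Y_t-\mathbb EY_t)\Big\|^2\le Cn(\tau_{mix}+k)\,\mathbb E\|Y_0\|^2.$$

*Proof.* Ibragimov's (1962) inequality bounds the covariance of a past and a future variable, separated by $j$ steps, by $2\sqrt{\varphi(j)}$ times the product of their $L^2$ norms. Here $\varphi(j)\le2^{-\lfloor j/\tau_{mix}\rfloor}$ is the uniform mixing coefficient. Apply this to each coordinate, use Cauchy–Schwarz for lags up to $2k$, and sum over lags. ∎

## C Proof of Theorem 1

The hub has stationary mass $2/(d+2)$ for every $\eta$. Thus
$$\theta^*=\frac{d\eta}{(d+2)(1-\gamma)},$$
and the two targets differ by at least $\epsilon/(3(1-\gamma))$.

Let $\nu$ and $\nu'$ be the two laws of a transition. Since $(1-\epsilon/2)/(1+\epsilon/2)\ge1-\epsilon$, we can write
$$\nu=\nu_0+m\mu,\qquad\nu'=\nu_0+m\mu'.$$
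Here $\nu_0=\min(\nu,\nu')$, the measures $\mu,\mu'$ are probability laws, $m\mu\le\epsilon\nu$, and $m\mu'\le\epsilon\nu'$.

Given a pair $x$, the first adversary acts with probability $m\mu(x)/\nu(x)\le\epsilon$. It replaces the second record by a draw from the second marginal $\mu'_2$. The second adversary acts with probability $m\mu'(x)/\nu'(x)$ and replaces the first record by a draw from $\mu_1$.

Both observed laws equal $\nu_0+m\,\mu_1\otimes\mu'_2$. Under a common law, any estimator has mean-square error at least a quarter of the squared separation for one of the targets. ∎

## D Analysis of the Decoder

**Proof of Lemma 1.** If $0\notin D\cup D'$, then $a=a'$. Otherwise let $J$ be the maximal interval of $D\cup D'$ containing $0$, and put $\ell=|J|$. Write $W=W(D)$ and $W'=W(D')$. Keeping only the term $J$ in each sum gives
$$WW'\ge(\alpha\beta)^\ell=q^{-\ell}.$$

If $J$ reaches an end of the window, then $\ell>w$. The average of the two costs is then at least $\lambda\sqrt{WW'}\ge2B\ge\|a-a'\|$.

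Otherwise $J=\{-i+1,\dots,j-1\}$ with $-i,j\notin D\cup D'$ and $\ell=i+j-1$. Both residuals contain the term $(i,j)$, so
$$\begin{aligned}\|a-a'\|&\le q^{-\ell/2}(\varrho+\varrho')\le\sqrt{WW'}(\varrho+\varrho')\\&\le\tfrac12\Big(\frac{W\varrho^2}\lambda+W'\lambda\Big)+\tfrac12\Big(\frac{W'\varrho'^2}\lambda+W\lambda\Big).\end{aligned}$$
This proves the first claim.

For (3), the pair $(f(u_0),D)$ explains $u'$ with $\varrho^2\le e(u)$. The decoder's explanation costs no more, so the first claim applies. ∎

**Proof of Theorem 2.** Apply (3) with $D=Z\cap\mathcal W$. Since $\epsilon\alpha+(1-\epsilon)\beta=\vartheta$, (8) gives $\mathbb EW(D)\le(1-\vartheta)^{-2}$. Also,
$$\mathbb Ee(u)\le\mathsf M(q;h)/(1-q)^2\le\lambda^2.$$
Independence of $D$ and $u$ proves the bound.

For the converse, take $\mathcal C(2k,0)$ with $f$ equal to the reward. Let the adversary switch the loop label of every attacked loop record. Time $0$ is in a loop with probability at least $1/2$. Exactly $k$ records of that passage are switched with probability
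$$\binom{2k}k(\epsilon(1-\epsilon))^k\ge\frac{(4\epsilon(1-\epsilon))^k}{2k+1}.$$
The posterior of the sign is then uniform, so every estimate has conditional expected error at least $1$. But $\sqrt{\mathsf M(q)}\le\sqrt{2k}\,q^k$. For $q<4\epsilon(1-\epsilon)$, the ratio of the error to $\sqrt{\mathsf M(q)}$ diverges with $k$. ∎

**Lemma 5 (Risk of the Decoder).** *Let $\epsilon\le1/64$, $q=16\epsilon$, $\alpha=1/(6\epsilon)$ and $\beta=3/8$. For every $w$ and every $\lambda\ge2Bq^{w/2}$,*
$$\mathcal R(g_{h,\lambda})\le100\Big(\lambda+\frac{2\mathsf M(16\epsilon;h)}\lambda\Big).$$

*Proof.* Adding a sparse set to $U$ multiplies the term $J$ of $W(U)$ by at most $(\alpha/\beta)^{4\epsilon|J|}$. The function $(4/(9\epsilon))^{4\epsilon}$ is increasing on $(0,1/64]$ and is below $5/4$ at $1/64$. For $U\sim2\epsilon$, each position has expected weight at most $\beta+2\epsilon\alpha=17/24$.

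Since $(5/4)(17/24)<0.9$, (8) gives $\mathbb E\max_{F\text{ sparse}}W(U\cup F)\le100$. Now use (3) and $(1-q)^{-2}\le2$. ∎

**Proof of Proposition 1.** A record consists of a phase, cycling through $1,\dots,k+1$, and a bit. The signal is the bit at the last phase and zero at other phases.

In the first chain, the first $k$ bits of each period are independent and fair, and the last is $0$. Thus $f\equiv0$ along its trajectory. In the second, all bits of a period equal a fresh variable $\xi\sim\mathrm{Bernoulli}(1/3)$. The signal can then be recovered unless the whole period is erased, and its mean is $1/(3k+3)$.

The first adversary sets $\xi=1$ exactly when the last record of the period is attacked, using a private coin if that record lies beyond $T$. It writes $\xi$ into every attacked record of the period. The second adversary flips attacked bits in the first $k$ phases.

In both cases the last reported bit is $\xi\sim\mathrm{Bernoulli}(1/3)$. Given $\xi$, the other bits independently equal $\xi$ with probability $2/3$. ∎

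## E Main Convergence Analysis: Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Fix the clean sequence. Sums run over $w<t\le T-w$, since the other times contribute at most $2wB$ to the total error. Write $f_t=f(X_t)$, $\tilde f_t=f(\tilde X_t)$ and $Z_t=\{j\in\mathcal W:t+j\in Z\}$.

For a decoder $g$ in the net, define
$$\begin{aligned}\Delta_t&=\|g(u_t)-f_t\|,\\ o_t&=\sup\{\|g(u)-g(u_t)\|:u\text{ agrees with }u_t\text{ outside }Z_t\},\qquad p_t=\mathbb Eo_t,\\ \xi_t&=\mathbb E_{U\sim\epsilon}\sup_{u\in\mathcal N(u_t,U\cup Z_t)}\|g(u)-f_t\|.\end{aligned}$$
All lie in $[0,2B]$. The numbers $\Delta_t$ and $p_t$ are deterministic, while $o_t$ and $\xi_t$ depend only on $Z_t$. The set $U\cup Z_t$ has rate at most $2\epsilon$, so $\mathbb E\xi_t\le\operatorname{risk}_g(u_t)$.

**Step 1. Concentration.** Put $\zeta=4B(2w+1)\log(4N(2w+1)/\delta)$. By Lemmas 2 and 3, with probability at least $1-\delta$, every $g$ in the net satisfies
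$$\sum o_t\le2\sum p_t+\zeta,\qquad\sum p_t\le4\sum p_t\mathbf 1\{Z_t\text{ sparse}\}+2\zeta,\tag{9}$$
$$\sum_{t\in Z}\Delta_t\le2\epsilon\sum\Delta_t+\zeta,\qquad\sum\xi_t\le2\sum\operatorname{risk}_g(u_t)+\zeta.\tag{10}$$
This event does not involve the forged values. We work on it from now on.

**Step 2. Sensitivity certifies stability.** Suppose $Z_t$ is sparse. Every window agreeing with $u_t$ outside $U$, including $u_t$ itself, then lies in $\mathcal N(\tilde u_t,U)$. Hence $p_t\le\operatorname{sens}_g(\tilde u_t)$, and (9) gives
$$\sum o_t\le8\sum\operatorname{sens}_g(\tilde u_t)+5\zeta.\tag{11}$$

**Step 3. The objective controls the true error.** Let $O=\sum\|\tilde f_t-f_t\|$, which does not depend on $g$. The difference $\|\tilde f_t-g(u_t)\|-\|\tilde f_t-f_t\|$ equals $\Delta_t$ for $t\notin Z$ and is at least $-\Delta_t$ for $t\in Z$. By (10) and $\epsilon\le1/8$,
$$\sum\|\tilde f_t-g(u_t)\|-O\ge\tfrac12\sum\Delta_t-2\zeta.$$
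Using $\|g(\tilde u_t)-g(u_t)\|\le o_t$ and then (11),
$$\begin{aligned}\operatorname{Obj}(g)-O&\ge\tfrac12\sum\Delta_t-\sum o_t+12\sum\operatorname{sens}_g(\tilde u_t)-2\zeta\\&\ge\tfrac12\sum(\Delta_t+o_t)-10\zeta\\&\ge\tfrac12\sum\|g(\tilde u_t)-f_t\|-10\zeta.\end{aligned}\tag{12}$$

**Step 4. The risk controls the objective.** We have $\tilde u_t\in\mathcal N(\tilde u_t,U)\subseteq\mathcal N(u_t,U\cup Z_t)$. Therefore $\|g(\tilde u_t)-f_t\|\le\xi_t$ and $\operatorname{sens}_g(\tilde u_t)\le2\xi_t$. By (10),
$$\operatorname{Obj}(g)-O\le25\sum\xi_t\le50\sum\operatorname{risk}_g(u_t)+25\zeta.\tag{13}$$

Changing $g$ by $B/T$ in the supremum norm changes the objective, the total error and the total risk by $O(B)$. So (12) and (13) extend to all of $\mathcal D$ with this additional slack. Apply (12) to $\hat g$ and (13) to any $g$, and use $\operatorname{Obj}(\hat g)\le\operatorname{Obj}(g)$. ∎

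**Proof of Theorem 4.** Let $f$ be the signal (1), and let $f^B$ be its projection. Note that $\mathbb E\|f\|^2\le2\sigma^2$ and $(BL/T)^2=\sigma^2L/T$.

**Step 1. Repair error.** Fix $g\in\mathcal D$. Since $0\le\operatorname{risk}_g\le2B$, Lemma 4 gives
$$\mathbb E\Big(\frac1T\sum\operatorname{risk}_g(u_t)\Big)^2\le\mathcal R(g)^2+\frac{C(\tau_{mix}+w)B\,\mathcal R(g)}T\le2\mathcal R(g)^2+\frac{C\sigma^2L}T.$$

Next, $\|f-f^B\|\le\min\{\|f\|,\|f\|^2/B\}$. By Lemma 4, the time average of this clipping error has second moment at most $C\sigma^2L/T$.

Apply Theorem 3 to $f^B$, conditionally on the clean trajectory, and integrate its tail bound. For $\mathcal E=\frac1T\sum_t\|\hat f_t-f(X_t)\|$, this yields
$$\mathbb E\mathcal E^2\le C\big(\mathcal R(g)^2+\sigma^2L/T\big).\tag{14}$$

**Step 2. The TD equations.** Let $A_T$ and $b_T$ be the averages in line 4 formed from clean data. All features involved have norm at most $1$. The $t$-th terms of $\hat A$ and $A_T$ therefore differ by at most
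$$3\|\hat\phi_t-\phi(s_t)\|+\|\hat\phi_{t+1}-\phi(s_{t+1})\|.$$
It follows that $\sigma\|\hat A-A_T\|+\|\hat b-b_T\|\le C\mathcal E$. Lemma 4, with the Frobenius norm for matrices, gives
$$\sigma^2\,\mathbb E\|A_T-\bar A\|^2+\mathbb E\|b_T-\bar b\|^2\le C\sigma^2\tau_{mix}/T.$$

Put $\Gamma=\sigma\|\hat A-\bar A\|+\|\hat b-\bar b\|$. Since $\theta^*$ is feasible in line 5,
$$\|\bar A(\hat\theta-\theta^*)\|\le\|\hat A\hat\theta+\hat b\|+\Gamma\le\|\hat A\theta^*+\hat b\|+\Gamma\le2\Gamma.$$
Together with (14), this proves (5).

**Step 3. Interpolators.** Put $m=\sqrt{\mathsf M(16\epsilon;h)}$. Projecting $f$ and $h$ does not increase this quantity. Since $q\le1/4$, every grid value satisfies $\lambda\ge2B/T\ge2Bq^{w/2}$.

If $m\le2B$, the grid contains a value $\lambda\in[m,2m+2B/T]$. Lemma 5 then gives $\mathcal R(g_{h,\lambda})\le C(m+B/T)$. If $m>2B$, every decoder has risk at most $m$. This proves the second claim.

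Finally, rewards at the ends of a gap add no information once the states there are known. An optimal $h_{ij}$ for $f^B$ is thus a table on $\mathcal S^2$ with values in the ball of radius $B$. Only $i,j\le w$ enter the decoder and $e(u)$. These tables have a $B/T$-net of logarithmic size $O(K|\mathcal S|^2w^2\log T)$, and rounding to the net adds $O(B/T)$ to $\sqrt{\mathbb Ee(u)}$. The decoders of this net give (6). ∎

## F Proof of the Lower Bound in Theorem 5

**Step 1. Choosing a scale.** The quantity $nv_n$ is the total reconstruction error in a gap of length $n$. Such a gap contains $\lfloor n/\ell\rfloor$ disjoint blocks of length $\ell$. Revealing everything outside one block can only reduce the error inside it. Thus $nv_n\ge\lfloor n/\ell\rfloor\ell v_\ell$, and so $v_n\ge v_\ell/2$ for $n\ge\ell$.

Let $G$ be the length of the erased run containing $0$ at erasure rate $q$, with $G=0$ if that record survives. By (2),
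$$v_\ell\,\mathbb P(G\ge\ell)\le2\mathsf M(q).\tag{15}$$

Choose $\ell$ to maximize $\ell(\epsilon/8)^\ell v_\ell$, and set $p=(\epsilon/8)^\ell$. A maximum is at least any weighted average, so
$$\ell p\,v_\ell\ge\sum_{n\ge1}2^{-n}n(\epsilon/8)^nv_n\ge\mathsf M(\epsilon/16).\tag{16}$$
We have $\ell p\le\min\{\epsilon/8,8^{-\ell}\}$ and $v_\ell\le2\sigma^2$. These give the stated bound on $\ell$.

**Step 2. Constructing the second MRP.** Let $c_t\in\{0,\dots,\ell\}$ be a stationary counter, independent of $(X_t)$. From $1\le j<\ell$ it moves to $j+1$. From $0$ or $\ell$ it moves to $1$ with probability $p$, and to $0$ otherwise.

Each nonzero value has stationary mass $p/(1+(\ell-1)p)$. Hence $P=\mathbb P(c_t\ne0)$ lies in $[\ell p/2,\ell p]$. From any start, the counter is $0$ after $\ell$ steps with probability at least $1-\ell p\ge15/16$. So $(s_t,c_t)$ has mixing time $O(\tau_{mix}+\ell)$.

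Take a unit vector $z$ with $\|\bar A^{-1}\Sigma z\|=\|\bar A^{-1}\Sigma\|$. Give the state $(s_t,c_t)$ the feature $\phi(s_t)$ and the reward
$$r'_t=r_t+\kappa\,\mathbf 1\{c_t\ne0\}\langle z,\phi(s_t)\rangle.\tag{17}$$
This preserves $\bar A$ and $\Sigma$, and shifts the fixed point by $-\kappa P\bar A^{-1}\Sigma z$.

If $\kappa^2P=v_\ell/64$, then (16) shows that the squared shift is at least $\|\bar A^{-1}\Sigma\|^2\mathsf M(\epsilon/16)/128$. We can therefore choose $\kappa$ with $\kappa^2P\le v_\ell/64$ so that the squared shift equals
$$\frac1{128}\min\big\{\sigma^2,\ \|\bar A^{-1}\Sigma\|^2\mathsf M(\epsilon/16)\big\}.\tag{18}$$
The norm of the new fixed point and the $L^2$ norm of $r'_t$ are both at most $2\sigma$. This proves part 1.

**Step 3. Its erasure curve.** The signal has changed by $\kappa\mathbf 1\{c_0\ne0\}\phi\phi^\top z$ in its first block, where $\phi=\phi(s_0)$. Surviving records of the new process determine the corresponding old records. The old signal can thus still be estimated with error $\mathsf M(q)$.

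To estimate the added term, let $\bar\phi$ be the conditional mean of $\phi$ given the surviving old records. By (1), $\mathbb E\|\phi-\bar\phi\|^2\le\mathsf M(q)/\sigma^2$.

- If $G<\ell$, any burst covering time $0$ includes a surviving record, which reveals $c_0$. Use the estimate $\kappa\mathbf 1\{c_0\ne0\}\bar\phi\bar\phi^\top z$.
- If $G\ge\ell$, use zero.

The map $\phi\mapsto\phi\phi^\top z$ is $2$-Lipschitz on the unit ball. By independence of the counter and (15), the mean-square error for the added term is at most
$$\kappa^2P\Big(\frac{4\mathsf M(q)}{\sigma^2}+\mathbb P(G\ge\ell)\Big)\le\frac{8+2}{64}\,\mathsf M(q).$$
Since $(1+\sqrt{10/64})^2<2$, Minkowski's inequality proves part 2.

**Step 4. The attack on the second MRP.** Both adversaries will report a counter $\tilde c_t$, the true $s_t$, and the reward (17) computed with $\tilde c_t$. In both cases $(\tilde c_t)$ will be independent of $(X_t)$. It suffices to give it the same law.

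The adversary for the second MRP is truthful when $c_t\ne0$. When $c_t=0$, it acts as follows, where the probabilities include the attack coin.

- At $t=1$, it reports each $j\in\{1,\dots,\ell\}$ with probability $(\epsilon/4)^j$.
- At $t>1$, it reports $1$ with probability $\epsilon/4$. If $1\le\tilde c_{t-1}<\ell$, it reports $\tilde c_{t-1}+1$ with a further probability $\epsilon/4$.
- Otherwise it reports $0$.

Its conditional probability of lying is at most $\epsilon/2$, so this is a valid causal attack.

A report of $0$ implies $c_t=0$. A report of $j\ge1$ implies $c_t\in\{0,j\}$. In the latter case we claim that
$$\frac{\mathbb P(c_t=j\mid\tilde c_1,\dots,\tilde c_t)}{\mathbb P(c_t=0\mid\tilde c_1,\dots,\tilde c_t)}\le(\epsilon/8)^{\ell-j}.\tag{19}$$
There are three cases, and each uses $1-p\ge1/2$.

- At $t=1$, the ratio is $p/((1-p)(\epsilon/4)^j)$, which satisfies (19).
- If $t>1$ and $j=1$, both explanations require $c_{t-1}\in\{0,\ell\}$. The ratio is $p/((1-p)\epsilon/4)$, which satisfies (19).
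- If $t>1$ and $j>1$, the previous report was $j-1$. The previous ratio is multiplied by $1/((1-p)\epsilon/4)\le8/\epsilon$, so (19) follows by induction.

A nonzero report arises from an unfinished genuine burst, a new genuine burst, or a lie. By (19), for $t>1$,
$$\mathbb P(\tilde c_t\ne0\mid\tilde c_1,\dots,\tilde c_{t-1})\le\epsilon/8+p+\epsilon/2\le\epsilon.\tag{20}$$
At $t=1$, this probability is at most $\ell p+\epsilon/2\le\epsilon$.

**Step 5. The attack on the original MRP.** Here the true counter is always $0$. At an attacked time, the adversary reports $j\ne0$ with probability
$$\epsilon^{-1}\,\mathbb P(\tilde c_t=j\mid\tilde c_1,\dots,\tilde c_{t-1}),$$
computed under the law of Step 4, and otherwise reports $0$. By (20), these probabilities sum to at most $1$. This causal attack reproduces that law exactly.

The two MRPs now generate identically distributed observations, and their targets have squared separation (18). Any estimator has mean-square error at least a quarter of (18) on one of them. This proves (7). ∎
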